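# Kernel Dimension Alternative Clustering Can Minimize Its Objective, or Never Converge, Even with Exact Subspace Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Dimension Alternative Clustering (KDAC) alternates between a spectral embedding and a subspace update, during which the degree matrix is held fixed. The Iterative Spectral Method (ISM) has a local optimality guarantee for that update. We show that this guarantee cannot be extended to KDAC as a whole. We study data with two independent views, and runs that start in the view not yet clustered. Suppose that this view is whitened and lies on no quadric, that the bandwidth $\sigma$ is large, and that we seek $k=q(q+3)/2$ clusters in $q$ dimensions. Then KDAC *decreases* its objective at every iterate that is not nearly critical. For $k=q=2$ and large $\sigma$, we construct data on which it converges from only one start. For $k=2$, $q=1$, any $\sigma\ge10$ and a small novelty weight, we construct data on which one iteration goes from the best projection of the view to nearly the worst. In all three cases, ISM solves every subspace update globally.

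## 1 Introduction

A dataset often admits several meaningful partitions. Alternative clustering starts from one of them and searches for another. KDAC [2] does so by learning a projection under which the data has a good spectral clustering and depends little on the known labels.

The costly part of KDAC is the update of the projection. Wu et al. [1] introduced ISM for this update. They proved that, for a bandwidth large enough to satisfy an eigengap inequality, a fixed point of ISM meets the second order necessary conditions of the update. A user, however, receives the output of the outer loop. It is natural to ask whether the guarantee carries over to that loop, perhaps after the inner solver has been improved.

We show that it does not, even when the inner solver is exact. The update treats the degree matrix as a constant, although this matrix depends on the projection. One might expect the error to be negligible at large bandwidth, where the degrees are almost equal. On whitened data it has the same order as the gradient itself, and it can reverse the direction of the search.

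**Our Contributions.** All results concern the two-view data of Section 2 and runs that start in the new view. In each of them, every update is solved globally by ISM and satisfies the eigengap inequality of [1].

- We prove an *objective reversal* (Theorem 1). Let the new view be whitened and lie on no quadric, and let $k=q(q+3)/2$. For large $\sigma$, the objective rewards the kurtosis of the projection, with coefficient $1/16$, while the algorithm follows the coefficient $-1/8$. If the kurtosis is a Morse function, the algorithm is attracted to local minima of its objective and repelled by local maxima.
- We prove *non-convergence* for $k=q=2$ (Theorem 2). On an open set of whitened datasets, for all large $\sigma$, every run but one keeps moving over distances that do not shrink with $\sigma$.
- We give a dataset with $k=2$ and $q=1$ on which, for large $\sigma$, KDAC converges to the *global minimizer* of its objective on the new view from every start but one (Theorem 3). It needs order $\sigma^2$ outer iterations. The minimizer reveals the planted clusters, and the maximizer carries no information about them.
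- We show that the *loss can be an arbitrarily large factor* (Theorem 4). For $k=2$, $q=1$, each $\sigma\ge10$ and a small novelty weight, there is data on which one iteration from the maximizer keeps less than a $\sigma^{-2}$ fraction of the objective.

**Related Work.** KDAC builds on dimensionality reduction for spectral clustering [3]. Holding the degrees fixed is also part of a deep clustering method [5]. The guarantees of [1], and their extension to other kernels [4], concern only the subspace update. The same is true of the theory of self-consistent field iterations [7, 8], of which ISM is an instance. Our Lemma 1 is a standard contraction argument from that theory.

The closest earlier work is by Hofmeyr, Pavlidis and Eckley [6]. For the uncentered objective of [3], they point out that an ascent direction with fixed degrees need not be an ascent direction of the objective. They report that in practice the iteration may fail to increase the objective or to converge, and they use the exact gradient instead. We prove such failures for KDAC, with exact updates, and determine the direction in which the iteration actually moves. In performative prediction, Miller, Perdomo and Zrnic [9] give a related example in which the fixed point of repeated retraining maximizes the true risk.

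We use the known fact that the eigenvectors of wide kernels approach orthogonal polynomials [10], and we prove the version we need. Minimizing kurtosis to reveal clusters is due to Peña and Prieto [11].

## 2 Kernel Dimension Alternative Clustering (KDAC)

Let $\Delta_{ij}$ be the difference between samples $i$ and $j$, let $Y\in\{0,1\}^{n\times k}$ encode the existing clustering, and let $H$ be the centering matrix. Put $\epsilon=\sigma^{-2}$. An orthonormal frame $W$ with $q$ columns enters only through the projector $P=WW^T$. Define
$$(K_P)_{ij}=e^{-\epsilon\Delta_{ij}^TP\Delta_{ij}/2},\qquad D_P=\operatorname{diag}(K_P\mathbf 1),\qquad Q(P,P')=HD_{P'}^{-1/2}K_PD_{P'}^{-1/2}H .$$
Up to a positive factor, the KDAC objective [1, Eq. (2)], maximized over the embedding $U$, is
$$J(P)=\max_{U^TU=I_k}\operatorname{Tr}\big(U^TQ(P,P)U\big)-\lambda\operatorname{Tr}\big(Y^TQ(P,P)Y\big),\qquad \lambda\ge0 .$$
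The goal is to **maximize** $J$.

**KDAC Algorithm.** A *run* starts from a projector $P_0$ and the top $k$ eigenvectors $U_0$ of $Q(P_0,P_0)$. It then repeats three updates. Labels are obtained from $K$-means on the rows of $U$.

**Updating D:** Set $D=D_{P_t}$.

**Updating W:** Put $\gamma=D^{-1/2}H(U_tU_t^T-\lambda YY^T)HD^{-1/2}$, and minimize $F(V)=-\sum_{i,j}\gamma_{ij}(K_V)_{ij}$ over projectors of rank $q$. ISM starts at $V=P_t$. It repeatedly replaces $V$ by the projector onto the bottom $q$ eigenvectors of
$$\Phi(V)=2\nabla F(V)=\epsilon\sum_{i,j}\gamma_{ij}(K_V)_{ij}\Delta_{ij}\Delta_{ij}^T .$$
Its limit is $P_{t+1}$.

**Updating U:** Let $U_{t+1}$ be the top $k$ eigenvectors of $Q(P_{t+1},P'_{t+1})$. Algorithm 1 of [1] takes $P'_{t+1}=P_t$. Refreshing the degrees first gives $P'_{t+1}=P_{t+1}$. Our results hold for both choices, and we set $P_0'=P_0$.

Let $\mu_1\le\mu_2\le\cdots$ denote eigenvalues. The eigengap inequality [1, Eq. (10)] at a fixed point $V$ of ISM is
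$$\mu_{q+1}(\Phi(V))-\mu_q(\Phi(V))\ \ge\ \epsilon^2\sum_{i,j}|\gamma_{ij}|(K_V)_{ij}\|\Delta_{ij}\|^4. \tag{1}$$
We call an update *certified* if ISM converges to the unique global minimizer of $F$ and this minimizer satisfies (1). A *fixed point of KDAC* is a projector from which the run is constant.

**Two-View Data.** Let $\mathcal A$ and $\mathcal X\subset\mathbb R^p$ be finite multisets, with $p>q$. The dataset consists of all pairs $(a,x)\in\mathcal A\times\mathcal X$, and $Y$ depends only on $a$. We call $a$ the *old view* and $x$ the *new view*. Let $\mathcal G$ be the manifold of rank $q$ projectors with range in the new view, with the Frobenius metric. The novelty penalty vanishes on $\mathcal G$ (Lemma 2).

All runs below start in $\mathcal G$. For $\mathcal A=\{\pm1\}$ and $\lambda>2/n$, this is where the spectral initialization of [1] places them (Appendix B).

We write $\mathbb E$ for the average over $x\in\mathcal X$, and $x'$ for an independent copy. The new view is *whitened* if $\mathbb Ex=0$ and $\mathbb Exx^T=I$. It *lies on no quadric* if no nonzero polynomial of degree at most two vanishes on it. Define
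$$\beta(P)=\mathbb E(x^TPx)^2,\qquad \zeta(P)=\mathbb E(x^TPx')^3,\qquad b(V)=\mathbb E[(x^TVx)\,x].$$
For whitened data, $\beta$ and $\zeta$ are Mardia's kurtosis and skewness [12] of the projection.

## 3 The Outer Loop of KDAC

Throughout this section $\mathcal X$ is whitened, and we consider two cases.

- The *quadratic case*: $k=q(q+3)/2$ and $\mathcal X$ lies on no quadric.
- The *linear case*: $k=q$.

For two clusters these are $q=1$, as in the first experiment of [1], and $q=2$, its default choice. Constants may depend on the data, $k$, $q$ and $\lambda$, but not on $\sigma$ or on the run.

### 3.1 Objective Reversal

**Theorem 1.** *In the quadratic case there is a constant $C$ such that, for all large $\sigma$, every run stays in $\mathcal G$, every update is certified, and the following hold.*

*(a) $J=\text{const}+\frac{1}{16}\epsilon^2\beta+O(\epsilon^3)$ in $C^2(\mathcal G)$.*

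*(b) Whenever $\|\nabla\beta(P_t)\|\ge C\epsilon$,*
$$J(P_{t+1})-J(P_t)\le-\tfrac1{256}\,\epsilon^3\,\|\nabla\beta(P_t)\|^2 .$$

*(c) Suppose that all critical points of $\beta$ on $\mathcal G$ are nondegenerate. Each of them is within $C\epsilon$ of a critical point of $J|_{\mathcal G}$ of the same index, and of exactly one fixed point of KDAC. There are no other fixed points in $\mathcal G$, and every run converges. A fixed point associated with a local minimum of $J$ attracts all nearby starts. One associated with a local maximum is the limit only of the constant run.*

*Proof.* We use four lemmas, which are proved in the appendices. The first certifies an update.

**Lemma 1.** *Let $L=\frac12\epsilon^2\sum_{i,j}|\gamma_{ij}|\|\Delta_{ij}\|^4$. If $\mu_{q+1}(\Phi(0))-\mu_q(\Phi(0))>4L$, the update is certified.*

The second removes the old view.

**Lemma 2.** *For $P,P'\in\mathcal G$ we have $Q(P,P')Y=0$. The nonzero eigenvalues of $Q(P,P')$ are those for the dataset $\mathcal X$ alone, with the same eigenvectors as functions of $x$.*

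*Suppose that $D$ and the rows of $U_t$ depend only on $x$. For $V\in\mathcal G\cup\{0\}$, the matrix $\Phi(V)$ is block diagonal with respect to the two views. Its old block is positive semidefinite, and its new block is the matrix $\Phi(V)$ for $\mathcal X$ alone with $\lambda=0$. If also $P_t\in\mathcal G$ and*
$$\min\{\mu_{q+1}(\Phi(0)),0\}-\mu_q(\Phi(0))>4L, \tag{2}$$
*then the update is certified and $P_{t+1}\in\mathcal G$.*

For the third lemma, let $\Pi$ be the projector onto the top $k$ eigenvectors of $Q(P,P')$. Write the sum of their eigenvalues as $\epsilon q+\epsilon^2s_\epsilon(P,P')$. Let $g_\epsilon(P)$ be the gradient of $s_\epsilon$ in its *first* argument at $(P,P)$. Thus $g_\epsilon$ is the gradient with the degrees held fixed, while $J(P)=\epsilon q+\epsilon^2s_\epsilon(P,P)$.

**Lemma 3.** *In both cases, for small $\epsilon>0$ and small $\|P-P'\|$, the $k$-th largest eigenvalue of $Q(P,P')$ is positive and exceeds the next one. Both $\Pi$ and $s_\epsilon$ are smooth in $(\epsilon,P,P')$ up to $\epsilon=0$. At $\epsilon=0$, the range of $\Pi$ contains the linear functions of $Px$.*

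*In the quadratic case, at $\epsilon=0$ and $P'=P$, this range consists of the centered polynomials of degree at most two in $Px$, and*
$$s_0(P,P)=\tfrac1{16}\beta(P)+\text{const},\qquad g_0=-\tfrac18\nabla\beta. \tag{3}$$
*In the linear case, for every tangent vector $\xi$ at $P$,*
$$\langle g_0(P),\xi\rangle=d\Big[-\tfrac34\beta+\tfrac1{16}\,b(P)^TP\,b(P)+\tfrac12\zeta\Big](\xi)+\tfrac18\,b(P)^TP\,b(\xi). \tag{4}$$

The fourth describes one outer iteration, with a *relative* error of order $\epsilon$.

**Lemma 4.** *In both cases, for small $\epsilon$, every run stays in $\mathcal G$, every update is certified, and*
$$P_{t+1}-P_t=\epsilon\,\mathcal H_{P_t}^{-1}g_\epsilon(P_t)+O\big(\epsilon^2\|g_\epsilon(P_t)\|\big). \tag{5}$$
*Here $\mathcal H_P$ is a symmetric operator on the tangent space with $cI\preceq\mathcal H_P\preceq I$ for a constant $c>0$, and $\mathcal H_P=I$ in the linear case. Moreover, $\|g_\epsilon(P_t)\|\le2\|g_\epsilon(P_{t+1})\|$.*

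In particular, the fixed points in $\mathcal G$ are the zeros of $g_\epsilon$, and a run that reaches one was constant from the start.

Part (a) follows from (3) and smoothness. For (b), put $G=\nabla\beta(P_t)$. By (3) and (5), the step is $-\frac\epsilon8\mathcal H^{-1}G+O(\epsilon^2)$. By (a),
$$J(P_{t+1})-J(P_t)=-\frac{\epsilon^3}{128}\Big(\langle G,\mathcal H^{-1}G\rangle+O(\epsilon\|G\|+\epsilon^2)\Big).$$
Since $\mathcal H^{-1}\succeq I$, part (b) follows for large $C$.

For (c), apply the implicit function theorem to $\nabla[s_\epsilon(P,P)]$ and to $g_\epsilon$. This gives the stated critical points and fixed points. Compactness excludes any others. Let $\mathcal Z$ be the finite set of fixed points.

Near each point of $\mathcal Z$, subtract from $\beta$ a cut-off linear function of slope $O(\epsilon)$ that cancels the gradient at that point. The result $\beta_\epsilon$ equals $\beta+O(\epsilon)$ in $C^2$. Its critical set is exactly $\mathcal Z$, the indices are unchanged, and $\|\nabla\beta_\epsilon\|\ge c'\operatorname{dist}(\cdot,\mathcal Z)$ for a constant $c'>0$.

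The field $g_\epsilon+\frac18\nabla\beta_\epsilon$ is $O(\epsilon)$ in $C^1$ and vanishes on $\mathcal Z$. It is therefore $O(\epsilon\|\nabla\beta_\epsilon\|)$, and (5) gives
$$\beta_\epsilon(P_{t+1})\le\beta_\epsilon(P_t)-\tfrac{\epsilon}{16}\|\nabla\beta_\epsilon(P_t)\|^2 .$$
So the gradients and the steps tend to zero. As $\mathcal Z$ is finite, the run converges to one of its points.

A run that starts near a local minimum of $\beta_\epsilon$ stays in a small sublevel neighborhood of it, because steps have length $O(\epsilon)$. It therefore converges to that minimum. Finally, $\beta_\epsilon(P_t)$ is never below its limit. A run converging to a strict local maximum must thus reach it in finite time, and is constant. ∎

### 3.2 Non-Convergence

The last term in (4) need not be the differential of any function. It can drive the iteration around a closed curve.

**Theorem 2.** *Let $k=q=2$ and $p=3$. There are a whitened new view $\mathcal X$ and a constant $c>0$ such that the following holds for every old view, every $\lambda\ge0$ and all large $\sigma$. Every update is certified, and KDAC has exactly one fixed point in $\mathcal G$. From every other start in $\mathcal G$, the set of limit points of the run has diameter at least $c$.*

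*The same holds for every whitened new view whose third and fourth moments are close enough to those of $\mathcal X$.*

*Proof.* The field (4) makes sense for any whitened distribution with finite fourth moments. It depends continuously, in $C^1$, on the third and fourth moments. Appendix E proves the following.

**Lemma 5.** *There is a whitened distribution on $\mathbb R^3$ with finite fourth moments for which $g_0$ has exactly one zero, and the symmetric part of the derivative of $g_0$ at this zero is positive definite.*

This property is open in $C^1$. By the law of large numbers, a large sample from the distribution has it after centering and whitening, with probability tending to one. Take such a sample as $\mathcal X$.

For small $\epsilon$, the field $g_\epsilon$ has a unique zero $P^*$. There are $r,c_1>0$, independent of $\epsilon$, such that
$$\langle g_\epsilon(P),P-P^*\rangle\ge c_1\|P-P^*\|^2\ \text{ if }\|P-P^*\|\le2r,\qquad \|g_\epsilon(P)\|\ge c_1\ \text{ if }\|P-P^*\|\ge r.$$
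In the first region, (5) with $\mathcal H=I$ gives $\|P_{t+1}-P^*\|^2\ge(1+c_1\epsilon)\|P_t-P^*\|^2$. Steps have length $O(\epsilon)$, so a run with $P_0\ne P^*$ eventually stays outside the ball of radius $r$ about $P^*$.

Choose $c$, independent of $\epsilon$, so that $g_\epsilon$ varies by at most $c_1/2$ over distances at most $c$. Fix a late time $t$. While the run remains within $c$ of $P_t$, each step advances it by at least $c_1\epsilon/2-O(\epsilon^2)$ in the direction of $g_\epsilon(P_t)$. It must therefore move farther than $c$ from $P_t$. This holds for every late $t$, so by compactness two limit points are at distance at least $c$. ∎

## 4 Worked Examples

In this section $k=2$ and $q=1$. We identify an element of $\mathcal G$ with its direction $(\cos\theta,\sin\theta)$, where $\theta$ is taken modulo $\pi$.

**Recovery and Iteration Count.** For $0<\tau<1$, let
$$\mathcal X=\big\{\pm\sqrt{1-\tau},\ \pm1,\ \pm\sqrt{1+\tau}\big\}\times\{-2,0,0,0,0,0,0,2\}.$$
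The sign of $x_1$ is a planted alternative clustering, and $x_2$ is independent noise.

**Theorem 3.** *Fix a small enough $\tau$, any old view and any $\lambda\ge0$. For all large $\sigma$, every update is certified and the following hold.*

*(a) On $\mathcal G$, the unique minimizer of $J$ is $\theta=0$ and the unique maximizer is $\theta=\pi/2$.*

*(b) From every other start, each iteration strictly decreases $J$, and $\theta_t\to0$. Reducing $|\tan\theta_t|$ by a factor $r\ge2$ takes $\Theta(\sigma^2\log r)$ outer iterations.*

*(c) At the minimizer, the optimal $2$-means partition of the rows of $U$ is the planted one. At the maximizer, these rows are independent of the planted labels.*

*Proof.* The view is whitened. It contains a $3\times3$ grid, so it lies on no quadric. Since $\mathbb Ex_1^4=1+\frac23\tau^2$ and $\mathbb Ex_2^4=4$,
$$\beta=3-(2-\tfrac23\tau^2)\cos^4\theta+\sin^4\theta,\qquad \beta'=2\sin2\theta\,\big[(2-\tfrac23\tau^2)\cos^2\theta+\sin^2\theta\big].$$
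By reflection symmetry, $J'$ and $g_\epsilon$ vanish on both axes. Hence $16\epsilon^{-2}J'-\beta'$ and $g_\epsilon+\frac18\nabla\beta$, which are $O(\epsilon)$ in $C^1$, are $O(\epsilon|\sin2\theta|)$. So $J'$ has the sign of $\sin2\theta$, which proves (a).

By (5), $\theta_{t+1}=\theta_t-\epsilon a_t\sin2\theta_t$, where $a_t$ lies between two positive constants. The derivative of $\log|\tan\theta|$ is $2/\sin2\theta$, and $\sin 2\theta$ changes by a factor $1+O(\epsilon)$ during a step. Each step therefore lowers $\log|\tan\theta|$ by $\Theta(\epsilon)$ without crossing an axis. This proves (b).

For (c), an optimal $2$-means partition maximizes $\|\Pi\chi\|$ over centered cluster indicators $\chi$ of unit norm. At $\theta=0$, the range of $\Pi$ tends to $\operatorname{span}(x_1,x_1^2-1)$ as $\epsilon\to0$. As $\tau\to0$, this span tends to that of $\operatorname{sign}x_1$ and $(x_1^2-1)/\tau$. The second function takes three values in each planted cluster. So the only two-valued functions in the limiting span are multiples of $\operatorname{sign}x_1$, and only the planted partition attains $\|\Pi\chi\|=1$ in the limit. There are finitely many partitions, so it remains the unique optimum for small $\tau$ and then small $\epsilon$. At $\theta=\pi/2$, the rows of $U$ are functions of $x_2$. ∎

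**Size of the Loss.** In Theorems 1 and 3, the objective varies by only $O(\sigma^{-4})$. Without whitening, it can fall by a constant.

**Theorem 4.** *Fix $\sigma\ge10$. Let $\mathcal A=\{\pm1\}$, clustered by sign, and let $0\le\lambda\le4/n$. Let $\mathcal X$ consist of $m$ copies of each of $(\pm1,0)$ and the single point $(0,\log m)$. As $m\to\infty$,*
$$\max_{\mathcal G}J\to1+\tanh\epsilon,\qquad \min_{\mathcal G}J\to\tanh\epsilon .$$
*Consider any start in $\mathcal G$ under which the three sites have distinct projections. For large $m$, this includes every maximizer, and all updates are certified. Moreover, $J(P_t)\to\tanh\epsilon$ as $m\to\infty$, uniformly over these starts and over $t\ge1$. In particular, $J(P_t)<\sigma^{-2}\max_{\mathcal G}J$ for large $m$ and all $t\ge1$.*

*Proof.* Let $\pi_x$ be the mass of site $x$ in $\mathcal X$, and let $d(x)$ be its degree divided by $n$. Call the sites $(\pm1,0)$ the bulk and the third site the outlier $o$. Then $\pi_o=1/(2m+1)$ and $d(o)\ge\pi_o$.

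*The objective.* Put $\kappa=e^{-2\epsilon\cos^2\theta}$. The bulk degrees are $(1+\kappa)/2+O(1/m)$. Since $Q$ has rank at most two, uniformly in $\theta$,
$$J=\operatorname{Tr}Q=\mathbb E\frac1{d(x)}-\mathbb E\frac{K(x,x')}{\sqrt{d(x)d(x')}}=\tanh(\epsilon\cos^2\theta)+\frac{\pi_o}{d(o)}+o(1). \tag{6}$$
If $|\sin\theta|\ge(\log m)^{-1/4}$, the kernel between the outlier and the bulk is $o(1/m)$, so $\pi_o/d(o)\to1$. For all other $\theta$, we have $\cos^2\theta\to1$. At $\theta=0$, we have $\pi_o/d(o)\to0$. These facts give both limits. At a maximizer, $\cos^2\theta\to1$ and $\pi_o/d(o)\to1$, so the projected sites are distinct.

*One update.* If the projected sites are distinct, their kernel matrix is positive definite. Then $UU^T$ projects onto all centered functions of the site, whichever degrees were used to compute $U$. For samples $(a,x)$ and $(a',x')$ this gives
$$\gamma_{ij}=\frac{\mathbf 1[x=x']/\pi_x-1-\lambda n\,aa'/2}{n^2\sqrt{d(x)d(x')}} .$$
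For large $m$, the bulk degrees lie in $[0.99,1]$. We bound the contributions to $\sum|\gamma_{ij}|\|\Delta_{ij}\|^4$.

- Pairs within the bulk have $|\gamma_{ij}|\le(3+o(1))/(0.99n^2)$, and $\|\Delta_{ij}\|^4$ averages $24$ over them. They contribute at most $72.8+o(1)$.
- The two ordered pairs of distinct samples at the outlier have $|\gamma_{ij}|\le\frac14+o(1)$. They contribute at most $8+o(1)$.
- Mixed pairs have total weight $O(m^{-1/2})$ and length $O(\log m)$. They contribute $o(1)$.

Thus $L\le41\epsilon^2$ for large $m$. By Lemma 2, for $V\in\mathcal G\cup\{0\}$ the new block of $\Phi(V)$ is
$$-\epsilon\,\alpha\,e^{-2\epsilon V_{11}}\,e_1e_1^T+O(m^{-1/2}\log^2m),\qquad \alpha\ge2-o(1),$$
where $e_1$ is the first axis of the new view. Since $2\epsilon>164\epsilon^2$, condition (2) holds for large $m$.

The update is therefore certified, and its output has $|\sin\theta|=O(m^{-1/2}\log^2m)$. The sites now project to $\pm1+o(1)$ and $o(1)$. They are distinct, so the argument repeats, and (6) gives $J=\tanh\epsilon+o(1)$. ∎

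## 5 Conclusions

The guarantee of [1] holds for the subspace update, and it cannot be extended to the KDAC objective. With every update solved exactly, KDAC can descend its objective, fail to converge, or lose almost all of the optimal value. A better inner solver cannot remove these failures. Exact maximization of the objective is not a remedy either, since in Theorem 3 it discards the clusters that KDAC recovers.

Our analysis uses two-view data and starts in the new view. Theorems 1–3 also require whitening and a large bandwidth, for which we give no explicit threshold. We make no claim about the experiments of [1]. The outer dynamics for other values of $k$, and for dependent views, remain open.

## Appendix A Proof for Lemma 1

For $0\preceq V,V'\preceq I$, the bound $|e^{-u}-e^{-v}|\le|u-v|$ for $u,v\ge0$ gives
$$\|\Phi(V)-\Phi(V')\|_F\le L\|V-V'\|_2 .$$
By Weyl's inequality, every $\Phi(V)$ has eigengap at least $\delta:=\mu_{q+1}(\Phi(0))-\mu_q(\Phi(0))-2L>2L$. The right side of (1) is at most $2L$, so (1) holds.

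Let $T(V)$ be the projector onto the bottom $q$ eigenvectors of $\Phi(V)$. For every projector $P$ of rank $q$, expanding in the eigenbasis gives
$$\langle\Phi(V),P-T(V)\rangle\ge\delta\operatorname{Tr}\big(P(I-T(V))\big)=\tfrac\delta2\|P-T(V)\|_F^2. \tag{7}$$
Apply (7) at $V$ with $P=T(V')$, apply it at $V'$ with $P=T(V)$, and add. This yields $\|T(V)-T(V')\|_F\le(L/\delta)\|V-V'\|_F$. So ISM converges to a unique fixed point $V^*$. Finally, (7) and the Lipschitz bound give $2F(P)-2F(V^*)\ge\frac12(\delta-L)\|P-V^*\|_F^2$. ∎

## Appendix B Proof for Lemma 2

Let $y(a)$ be the row of $HY$ at a sample $(a,x)$, so that $\sum_a y(a)=0$. For $P,P'\in\mathcal G$, the entries of $K_P$ and $D_{P'}$ depend only on the new view. Hence $Q(P,P')$ annihilates everything orthogonal to the centered functions of $x$, and $QY=0$. On functions of $x$ it acts as it does for $\mathcal X$ alone, because replication multiplies the kernel sums and the degrees by the same factor $|\mathcal A|$.

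For $V\in\mathcal G\cup\{0\}$, write
$$\gamma_{ij}(K_V)_{ij}=u(x,x')-\lambda\,y(a)^Ty(a')\,v(x,x').$$
Here $v>0$. Also $\sum_{x,x'}u\ge0$, since this sum is a positive multiple of the trace of a product of two positive semidefinite matrices.

The off-diagonal block of $\Phi(V)$ vanishes because $\sum_{a,a'}(a-a')=0$ and $\sum_{a,a'}y(a)^Ty(a')(a-a')=0$. In the new block, the term in $\lambda$ sums to zero. The remaining term is unchanged by replication, which scales it by $|\mathcal A|^{-2}$ and the number of pairs by $|\mathcal A|^2$. With $G=\sum_a a\,y(a)^T$, the old block is
$$\epsilon\Big(\sum_{x,x'}u\Big)\sum_{a,a'}(a-a')(a-a')^T+2\epsilon\lambda\Big(\sum_{x,x'}v\Big)GG^T\succeq0 .$$
Under (2), Lemma 1 applies, and $\mu_q(\Phi(V))\le\mu_q(\Phi(0))+L<0$. The bottom $q$ eigenvectors of $\Phi(V)$ thus lie in the new view, and ISM never leaves $\mathcal G$. ∎

The same computation describes the spectral initialization of [1], which takes the bottom eigenvectors of $\Phi(0)$. Let $\mathcal A=\{\pm1\}$ and $\lambda>2/n$. Let $U=\sqrt{2/n}\,Y$, and let $D$ depend only on $x$. Then $\Phi(0)$ is a positive multiple of the projector onto the old coordinate, so the initialization lies in $\mathcal G$.

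## Appendix C Proof for Lemma 3

By Lemma 2, we may work with functions on $\mathcal X$ and the inner product $\mathbb E[fg]$. A kernel $N(x,x')$ denotes the operator $f\mapsto\mathbb E_{x'}[N(x,x')f(x')]$.

**Expansion.** Put $r_P(x)=x^TPx$. By whitening, the degree divided by $n$ is $d_{P'}=1-\frac\epsilon2(r_{P'}+q)+O(\epsilon^2)$. The normalized kernel is $h(x)h(x')e^{\epsilon x^TPx'}$, where
$$h=e^{-\epsilon r_P/2}d_{P'}^{-1/2}=1+\epsilon\rho+O(\epsilon^2),\qquad \rho=-\tfrac12r_P+\tfrac14(r_{P'}+q).$$
Centering removes every term that depends on only one of $x,x'$. So $Q/\epsilon$ is smooth near $\epsilon=0$, and $Q/\epsilon=A+\epsilon B+O(\epsilon^2)$ with
$$A=x^TPx',\qquad B=H\Big[\rho(x)\rho(x')+\big(\rho(x)+\rho(x')\big)x^TPx'+\tfrac12(x^TPx')^2\Big]H .$$
By whitening, $A$ is the orthogonal projector onto the $q$ linear functions of $Px$. Therefore the projector $\Pi_1$ onto the top $q$ eigenvectors of $Q/\epsilon$ is smooth and equals $A$ at $\epsilon=0$. The top $q$ eigenvalues of $Q$ sum to $\epsilon q+\epsilon^2\operatorname{Tr}(AB)+O(\epsilon^3)$.

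Put $\beta(P,P')=\mathbb E[r_Pr_{P'}]$. Its derivative in the first argument at $(P,P)$ is $\frac12d\beta$. We also have
$$2\,\mathbb E[\rho r_P]=-\beta(P)+\tfrac12\beta(P,P')+\tfrac12q^2 .$$

**The linear case.** Here $\Pi=\Pi_1$ and $s_0=\operatorname{Tr}(AB)$. Summing over the orthonormal functions $W^Tx$ gives
$$s_0(P,P')=\big\|P\big(\tfrac12b(P)-\tfrac14b(P')\big)\big\|^2+2\,\mathbb E[\rho r_P]+\tfrac12\zeta(P).$$
Differentiate in $P$ along $\xi$ and set $P'=P$, writing $b=b(P)$. The first term gives
$$\tfrac1{16}b^T\xi b+\tfrac14b^TPb(\xi)=\tfrac1{16}d[b^TPb](\xi)+\tfrac18b^TPb(\xi).$$
The other two give $-\frac34d\beta(\xi)+\frac12d\zeta(\xi)$. This proves (4).

**The quadratic case.** Let $E=\epsilon^{-2}(I-\Pi_1)Q(I-\Pi_1)$ and $A^\perp=I-A$. Since $(I-\Pi_1)A=O(\epsilon)$ and $A^2=A$, the operator $E$ is smooth up to $\epsilon=0$. There it equals
$$E_0=A^\perp BA^\perp=A^\perp H\Big[\rho(x)\rho(x')+\tfrac12(x^TPx')^2\Big]HA^\perp\succeq0 .$$
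At $P'=P$, the range of $E_0$ is the image under $A^\perp H$ of the quadratic forms in $Px$. As $\mathcal X$ lies on no quadric, this range has dimension exactly $q(q+1)/2=k-q$.

By compactness, the top $k-q$ eigenvalues of $E$ are uniformly positive and separated from the rest when $\epsilon$ and $\|P-P'\|$ are small. Their spectral projector $\Pi_2$ is smooth, and $\Pi=\Pi_1+\Pi_2$. This proves the claims about $\Pi$ and the smoothness of $s_\epsilon$.

Let $e(P,P')$ be the sum of the remaining eigenvalues of $E_0$. Then $s_0=\operatorname{Tr}B-e$. The function $e$ is smooth and nonnegative, and it vanishes at $P'=P$. So its derivatives vanish there too. Finally,
$$\begin{aligned}\operatorname{Tr}B&=\operatorname{Var}\rho+2\,\mathbb E[\rho r_P]+\tfrac12(\beta(P)-q)\\&=-\tfrac14\beta(P)+\tfrac14\beta(P,P')+\tfrac1{16}\beta(P')+\text{const}.\end{aligned}$$
At $P'=P$, this equals $\frac1{16}\beta+\text{const}$. Its derivative in the first argument there is $(-\frac14+\frac18)\,d\beta$. This proves (3). ∎

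## Appendix D Proof for Lemma 4

Consider an update with $P=P_t$ and $P'=P'_t$ in the neighborhood given by Lemma 3. On $\mathcal G$ we have $-F(V)=\operatorname{Tr}(\Pi\,Q(V,P))$. Put $f(V)=\epsilon^{-1}\operatorname{Tr}(\Pi\,Q(V,P))$, for any symmetric $V$ on the new view. By Appendix C, $f$ is smooth in $(V,\epsilon,P,P')$ up to $\epsilon=0$. At $\epsilon=0$,
$$f(V)=\langle M,V\rangle,\qquad v^TMv=\|\Pi(v^Tx)\|^2 .$$

**The limiting problem.** At $\epsilon=0$ we have $\Pi=A+\Pi_2$, where $\Pi_2$ is orthogonal to $A$, and $\Pi_2=0$ in the linear case. Hence $M=P+R$ with $R\succeq0$ and $RP=0$.

We claim that $\|R\|_2<1$ when $P'=P$. Otherwise there is a unit vector $v$ with $Pv=0$ such that $v^Tx$ lies in the range of $\Pi_2$. Then $v^Tx$ agrees on $\mathcal X$ with a polynomial of degree at most two in $Px$, and $\mathcal X$ lies on a quadric. This is excluded. By compactness, after shrinking the neighborhood, $\|R\|_2\le1-c$ for a constant $c\in(0,1]$.

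**Certification.** The new block of $\Phi(0)$ is $-2\epsilon M+O(\epsilon^2)$. The left side of (2) is therefore at least $2c\epsilon-O(\epsilon^2)$. Since $\gamma$ stays bounded, $L=O(\epsilon^2)$. So the update is certified, and $P_{t+1}$ is the maximizer of $f$ on $\mathcal G$.

As in (7), $\langle M,P-V\rangle\ge\frac c2\|V-P\|^2$ on $\mathcal G$. The function $f$ differs from $\langle M,\cdot\rangle$ by $O(\epsilon)$ in $C^1$. Hence $\|P_{t+1}-P_t\|=O(\epsilon)$, and by induction the whole run stays in the neighborhood.

**The step.** Write a tangent vector at $P=WW^T$ as $\xi=ZW^T+WZ^T$ with $W^TZ=0$, so that $\|\xi\|^2=2\|Z\|^2$. Its geodesic is
$$P+s\xi+s^2(ZZ^T-WZ^TZW^T)+O(s^3).$$
At $\epsilon=0$ and $P'=P$, the Hessian of $f$ at $P$ is thus $-\mathcal H_P$, where
$$\langle\xi,\mathcal H_P\xi\rangle=2\operatorname{Tr}\big(Z^T(I-R)Z\big).$$
This gives the stated bounds on $\mathcal H_P$.

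At $\epsilon=0$, the gradient of $f|_{\mathcal G}$ at $P$ vanishes for every $P'$. It therefore equals $\epsilon\,\omega(\epsilon,P,P')$ for a smooth $\omega$. The derivative of a separated sum of eigenvalues of $Q$ is $\operatorname{Tr}(\Pi\,dQ)$, so $\omega(\epsilon,P,P)=g_\epsilon(P)$.

Let $\xi$ be the normal coordinate of $P_{t+1}$ at $P_t$. Both $\xi$ and $P_t-P_t'$ are $O(\epsilon)$. Along the segment from $0$ to $\xi$, the Hessian of $f$ in normal coordinates is thus $-\mathcal H_{P_t}+O(\epsilon)$. Since $P_{t+1}$ is stationary for $f$, and $P_{t+1}-P_t=\xi+O(\|\xi\|^2)$, we obtain
$$P_{t+1}-P_t=\epsilon\,\mathcal H_{P_t}^{-1}\omega_t+O(\epsilon^2\|\omega_t\|),\qquad \omega_t=\omega(\epsilon,P_t,P'_t). \tag{8}$$

**The delayed degrees.** Put $G_t=\|g_\epsilon(P_t)\|$. We show by induction that (5) holds and that $\|P_{t+1}-P_t\|\le2\epsilon G_t/c$. For $t=0$, both follow from (8), because $P_0'=P_0$.

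Suppose that they hold at $t-1$. Since $g_\epsilon$ is uniformly Lipschitz, $G_{t-1}\le G_t+O(\epsilon G_{t-1})$, and so $G_{t-1}\le2G_t$. Then $\|P_t-P'_t\|\le4\epsilon G_t/c$, which gives $\omega_t=g_\epsilon(P_t)+O(\epsilon G_t)$. Substituting in (8) yields (5), with constants independent of $t$. For small $\epsilon$, the bound on the step follows from (5). ∎

## Appendix E Proof for Lemma 5

**The distribution.** Let $z_1,z_2,z_3$ be independent standard normal variables, and let $v$ be independent of them and uniform on $\{\frac12,\frac32\}$. The vector $(\sqrt v\,z_1,\sqrt v\,z_2,z_3)$ is whitened, has a positive continuous density, and has no nonzero third moments.

For a small $\eta>0$, change the following moments, keeping all other moments of order at most four fixed:
$$\mathbb Ex_1^3=\eta,\qquad \mathbb Ex_1x_2^2=\tfrac13\eta,\qquad \mathbb Ex_2x_3^2=\eta,$$
$$\mathbb Ex_1^2x_3^2=1-\tfrac{23}{72}\eta^2,\qquad \mathbb Ex_2^2x_3^2=1+\tfrac{23}{72}\eta^2,\qquad \mathbb Ex_1x_2x_3^2=\tfrac1{18}\eta^2 .$$
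To do so, add to the density a polynomial of degree at most four, restricted to $[-1,1]^3$. The Gram matrix of the monomials on the cube is invertible, so a suitable polynomial exists and has coefficients $O(\eta)$. For small $\eta$, the density remains positive.

**Away from the equator.** Write $P=I-uu^T$ with $u$ a unit vector, and put $u_3=\sin\psi$. We call $u=\pm e_3$ the pole and $\{u_3=0\}$ the equator. For the unperturbed distribution, a direct computation gives
$$\beta_0=8+\tfrac14\big(3+2u_3^2+3u_3^4\big),\qquad \partial_\psi\beta_0=\tfrac12(1+3u_3^2)\sin2\psi .$$
In (4), $\beta$ is linear in the fourth moments, and the other terms are quadratic in the third moments. Hence $g_0=-\frac34\nabla\beta_0+\eta^2\tilde g$ for a fixed smooth field $\tilde g$.

All moments of order at most four that are odd in $x_3$ vanish. So $\tilde g$ is equivariant under $x_3\mapsto-x_3$. It therefore vanishes at the pole and is tangent to the equator, and its component along $\psi$ is $O(|\sin2\psi|)$.

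For small $\eta$, it follows that $g_0$ can vanish only at the pole or on the equator. The pole is a zero. It is a nondegenerate maximum of $\beta_0$, so the derivative of $g_0$ there is a positive definite operator plus $O(\eta^2)$.

**On the equator.** Here $P=ww^T+e_3e_3^T$ with $w=(\cos\phi,\sin\phi,0)$. Let $\dot P=dP/d\phi$. We have $\mathbb E(w^Tx)^3=\eta\cos\phi$ and $\mathbb E[(w^Tx)x_3^2]=\eta\sin\phi$. Therefore
$$Pb(P)=\eta(\cos\phi+\sin\phi)\,w,\qquad w^Tb(\dot P)=-\tfrac23\eta\sin\phi,$$
$$\zeta=\eta^2(\cos^2\phi+3\sin^2\phi),\qquad \beta=\text{const}+2\eta^2\big(\tfrac1{18}\sin2\phi-\tfrac{23}{72}\cos2\phi\big).$$
The four terms of (4) along $\dot P$, divided by $\eta^2$, are
$$-\tfrac16\cos2\phi-\tfrac{23}{24}\sin2\phi,\qquad \tfrac18\cos2\phi,\qquad \sin2\phi,\qquad -\tfrac1{24}(1-\cos2\phi+\sin2\phi).$$
Their sum is $-\frac1{24}$ for every $\phi$. So $g_0$ has no zero on the equator, and the pole is its only zero. ∎
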